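# Constrained Markov Decision Processes with Total Cost Criteria: Horizon-Free Bounds for Reducing Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much randomization is needed to meet K constraints approximately. The state space is countable, the action sets are finite, and the costs are nonnegative with expected totals at most 1 from every state under every policy.

Suppose first that no policy can reach a prescribed state in exactly B steps with probability above 1−ε. Given a Markov policy, we fix by lottery one action at each time and state that has probability at most δ. With probability at least 1/2, all costs change by O(√(δB log(K+2)/ε)).

For an arbitrary transient model, we take any disjoint sets of states, each with occupation measure at most δ under a given policy. We obtain a stationary policy with at most one randomization in each set, whose costs are larger by at most O(√δ log(K+2)).

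Neither bound involves the lifetime of the system or the number of states. The rate √δ is optimal up to logarithmic factors.

**Keywords:** Constrained Markov decision processes, countable state space, total cost criterion, deterministic policies, occupation measures, rounding.

## 1 Introduction

A solution of a constrained Markov decision process (CMDP) generally has to randomize, and much of the theory concerns how this randomization can be limited. For the total cost criterion with countably many states, Altman [1] reduced the problem to a linear program (LP) over occupation measures, and studied stationary policies and mixtures of stationary deterministic ones. In several settings, K constraints require at most K randomizations or a mixture of K+1 deterministic policies; see Ross [20], Feinberg and Shwartz [14], Feinberg and Rothblum [13], and Piunovskiy and Zhang [18]. These bounds say little when the constraints are numerous, as when every link or user of a network has its own.

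Randomization can be removed altogether in atomless models, as shown by Feinberg and Piunovskiy [11, 12]. A countable model is never atomless. For finite models, Feinberg [10] showed that finding the best stationary deterministic policy is NP-hard, and McMahan [16] gave approximation schemes that use history-dependent deterministic policies.

We look for a quantitative counterpart of the atomless theorems: *can randomization be removed wherever the given policy has small atoms?* We put no condition on the atoms of other policies.

The difficulty is that fixing actions creates atoms. Trajectories that meet take the same action, so they tend to stay together and to collect further trajectories. For Markov policies, the bounded differences inequality gives an error of order √(δH log K), where δ bounds the atoms and H is the expected lifetime. This is useless when H exceeds 1/δ, and in a transient MDP H may be infinite.

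We first replace H by the time over which the controller can force the state. This time can equal one step even when H is infinite. We prove a Chernoff bound for every nonnegative cost with bounded expected total (Theorem 4.1). It yields Markov policies that are deterministic wherever the atoms are small (Theorem 5.1). The main point is that the variance created by fixing actions is paid for by the noise of the system itself, and the total contribution of that noise is bounded in terms of the cost.

We then drop the assumption on the noise and consider stationary policies in transient MDPs. We show that one randomization in each prescribed set of small occupation measure suffices (Theorem 6.1). We conclude by applying this to the LP of [1].

Several ingredients have earlier sources. That a Markov policy is a mixture of deterministic Markov policies is known; see Remark 2.1 of [1], which credits Kadelka, and Feinberg [9]. What we add is that this mixture is concentrated. Rounding by independent sampling goes back to Raghavan and Thompson [19], and is used for purification in games by Azrieli and Shmaya [2]. Comparing two trajectories in a common random environment is standard for directed polymers, see Bolthausen [5]. Section 6 uses the dimension counting of Beck and Fiala [4], the subspace methods of Lovett and Meka [15] and Bansal [3], and a second-order potential argument in the spirit of Pesenti and Vladu [17].

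When transitions are deterministic, stationary deterministic policies are confluent flows. Congestion bounds for these are due to Chen et al. [6] and Shepherd, Vetta and Wilfong [21]. Flows with two outgoing arcs per node were treated by Donovan et al. [8]. Those bounds concern loads in a deterministic network, whereas we allow random transitions and general cost constraints.

Our results fall short of a complete answer. We do not obtain a horizon-free bound for deterministic policies with no assumption on the dynamics, nor for deterministic *stationary* policies in models with cycles.

## 2 The model

Let X be a countable set of states and A(x) the finite set of actions at x. The transition probabilities satisfy $\sum_y P_{xay}\le 1$, and the missing mass corresponds to termination. We fix an initial distribution β.

There are K+1 immediate costs $d^0,\dots,d^K\ge 0$, of which $d^0$ is the objective. Policies may be randomized and history dependent. Markov and stationary policies are defined as usual. For a policy u, set

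$$p_t^u(x)=P_\beta^u(X_t=x),\qquad f(u;x,a)=\sum_{t\ge1}P^u_\beta(X_t=x,A_t=a),$$

$$D^k(\beta,u)=\sum_{x,a}f(u;x,a)\,d^k(x,a).$$

We call f(u) the occupation measure, and write f(u;S) for its mass on a set S of states. The constrained problem is

**COP:** minimize $D^0(\beta,u)$ subject to $D^k(\beta,u)\le V_k$, k = 1,…,K.

We assume throughout that there are constants $R_k>0$ such that

$$D^k(x,u)\le R_k\quad\text{for every initial state } x \text{ and every policy } u. \tag{1}$$

The probability of visiting a set of states, for example, is a cost of this kind when that set can be visited only once. Logarithms are natural.

We use two known reductions.

**(R1)** For any policy there is a Markov policy with the same law of $(X_t,A_t)$ for every t (Derman and Strauch [7]; see [1], Theorem 2.1).

**(R2)** Suppose that ρ ≥ 0 has finite entries and satisfies

$$\sum_a\rho(y,a)=\beta(y)+\sum_{x,a}\rho(x,a)P_{xay},\qquad y\in X. \tag{2}$$

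Let w(ρ) be a stationary policy that chooses actions proportionally to ρ(x,·) wherever this vector is nonzero. Then $f(w(\rho))\le\rho$ ([1], proof of Theorem 5.2(i)). This follows by iterating (2). Every occupation measure with finite entries satisfies (2).

## 3 Non-forcing and transient MDPs

**Definition 3.1** *Let B ≥ 1 be an integer and 0 < ε ≤ 1. The MDP is (B,ε)-non-forcing if*

$$P_x^u(X_{B+1}=y)\le 1-\varepsilon$$

*for all states x, y and all Markov policies u. It is transient if, from every initial state and under every policy, each state is visited a finite expected number of times.*

**Lemma 3.1** *(Sufficient conditions)*

*(i) If $P_{xay}\le1-\varepsilon$ for all x, a, y, then the MDP is (1,ε)-non-forcing.*

*(ii) If the expected lifetime is at most H from every state under every policy, then the MDP is (⌈2H⌉, 1/2)-non-forcing.*

**Proof:** Part (i) is immediate, and (ii) is Markov's inequality for the lifetime. ■

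Condition (i) does not restrict the lifetime. It holds for any system $X_{t+1}=g(X_t,A_t)+\xi_t$ on $\mathbb Z^d$ with i.i.d. nonconstant noise $\xi_t$, such as a network of infinite queues with random arrivals.

Sections 4 and 5 use only the non-forcing property. The upper bounds of Sections 6 and 7 use only transience.

## 4 Sampled policies

Fix a Markov policy w and δ > 0, and write $p_t=p_t^w$. Call a pair (t,x) *light* if $p_t(x)\le\delta$.

**Definition 4.1** *(The sampled policy)*

*Independently for each light pair (t,x), draw an action from $w_t(\cdot|x)$, and let $W_t(\cdot|x)$ be concentrated on that action. At all other pairs, let $W_t(\cdot|x)=w_t(\cdot|x)$.*

Thus W is a random Markov policy, and its expected total cost $D^k(\beta,W)$ is a random variable determined by the draws.

We consider one cost d and normalize R = 1. Until the last step of the proof of Theorem 4.1, we count only the costs incurred at times 1,…,n.

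Let $\mathcal F_t$ be generated by $W_t,\dots,W_n$, with $\mathcal F_{n+1}$ trivial. The draws are therefore revealed backwards in time. The costs-to-go of W are given by $v_{n+1}=0$ and

$$v_t(x)=\sum_aW_t(a|x)\,q_t(x,a),\qquad q_t(x,a)=d(x,a)+\sum_yP_{xay}v_{t+1}(y). \tag{3}$$

Define $v_t^*$ by the same recursion, with a maximum over a in place of the average. By (1), $v_t^*\le1$. Let $\mathcal V_t=\{v:0\le v\le v_t^*\}$. The recursion (3) maps $\mathcal V_{t+1}$ into $\mathcal V_t$, and $q_t\le 1$ whenever $v_{t+1}\in\mathcal V_{t+1}$.

Let $e_t$ be the expected cost of w before time t, and set

$$C_t=e_t+\sum_xp_t(x)v_t(x),\qquad N_t=2e_t+\sum_xp_t(x)v_t(x)^2,$$

with $N_t=0$ for t ≤ 0. Then

$$E[C_t\,|\,\mathcal F_{t+1}]=C_{t+1}. \tag{4}$$

Here $C_{n+1}=e_{n+1}$ is the cost of w, and $C_1$ is the cost of W.

Given $\mathcal F_{t+1}$, the coordinates of $v_t$ are independent, and only the light ones are random. We measure the variance created at time t by

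$$S_t=\sum_yp_t(y)\,\mathrm{Var}\big(v_t(y)\,|\,\mathcal F_{t+1}\big).$$

For 1 ≤ j ≤ t, iterating (3) gives $v_j=r+\Pi v_t$. Here r ≥ 0 is the cost of W over times j,…,t−1, and Π is its transition matrix from time j to time t. Both are independent of $\mathcal F_t$. Hence $E[N_j|\mathcal F_t]=H_{j,t}(v_t)$, where

$$H_{j,t}(v)=2e_j+E\sum_xp_j(x)\big(r(x)+(\Pi v)(x)\big)^2,\qquad v\in\mathcal V_t. \tag{5}$$

We put $H_{j,t}=0$ for j ≤ 0. Since the draws at different times are independent,

$$E\sum_xp_j(x)\Pi_{xy}=p_t(y). \tag{6}$$

**Lemma 4.1** *(Properties of the second moments)*

*For j ≤ t and $v,v'\in\mathcal V_t$:*

*(i) $0\le H_{j,t}(v)\le H_{t,t}(v)$.*

*(ii) $|H_{j,t}(v)-H_{j,t}(v')|\le2\sum_yp_t(y)|v(y)-v'(y)|$.*

**Proof:** We may assume j ≥ 1.

(i) Let $v_{s+1}$ be any element of $\mathcal V_{s+1}$. Since $q_s=d+Pv_{s+1}\le1$, Jensen's inequality gives

$$q_s^2\le (Pv_{s+1})^2+2dq_s\le P(v_{s+1}^2)+2d.$$

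Averaging over $W_s$, we obtain

$$E\sum_xp_s(x)v_s(x)^2\le\sum_{x,a}p_s(x)w_s(a|x)q_s(x,a)^2\le\sum_yp_{s+1}(y)v_{s+1}(y)^2+2(e_{s+1}-e_s).$$

Apply this for s = j,…,t−1, with the recursion started from $v_t=v$.

(ii) The entries of $r+\Pi v$ and $r+\Pi v'$ lie in [0,1]. Their squares therefore differ by at most $2\Pi|v-v'|$. Now use (6). ■

Define

$$Z_t=\sum_{i=1}^BE[N_{t-i}\,|\,\mathcal F_t]=\sum_{i=1}^BH_{t-i,t}(v_t).$$

The next lemma shows that Z pays for all the variance, however large n is.

**Lemma 4.2** *(Variance budget)*

*If the MDP is (B,ε)-non-forcing, then $Z_1=0$, $Z_{n+1}\le2Be_{n+1}$, and*

$$E[Z_t\,|\,\mathcal F_{t+1}]\le Z_{t+1}-\varepsilon S_t,\qquad t=1,\dots,n.$$

**Proof:** The first two claims follow from the definitions and Lemma 4.1(i). For the third, put $\Gamma=H_{t,t}-H_{t-B,t}$. The sums defining Z telescope, so

$$Z_{t+1}-E[Z_t|\mathcal F_{t+1}]=E[N_t-N_{t-B}\,|\,\mathcal F_{t+1}]=E[\Gamma(v_t)\,|\,\mathcal F_{t+1}].$$

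Let $\bar v=E[v_t|\mathcal F_{t+1}]$, which belongs to $\mathcal V_t$. The coordinates of $v_t$ are conditionally independent. Expanding the squares in (5) therefore gives

$$E[\Gamma(v_t)|\mathcal F_{t+1}]=\Gamma(\bar v)+\sum_y\big(p_t(y)-J(y)\big)\,\mathrm{Var}\big(v_t(y)|\mathcal F_{t+1}\big).$$

Here J = 0 if t ≤ B. Otherwise

$$J(y)=E\sum_xp_{t-B}(x)\Pi_{xy}^2,$$

where Π is the transition matrix of W from time t−B to time t. By the non-forcing property, $\Pi_{xy}\le1-\varepsilon$. With (6), this gives $J(y)\le(1-\varepsilon)p_t(y)$. Finally, $\Gamma(\bar v)\ge0$ by Lemma 4.1(i). ■

**Theorem 4.1** *(Concentration of the total cost)*

*Assume that the MDP is (B,ε)-non-forcing. Let d ≥ 0 be a cost satisfying (1) with constant R, and put*

$$\mu=D(\beta,w),\qquad b=6\delta BR/\varepsilon .$$

*Then $E\,D(\beta,W)=\mu$, and*

$$E\exp\big(\lambda(D(\beta,W)-\mu)\big)\le\exp(b\mu\lambda^2)\qquad\text{for }|\lambda|\le1/b. \tag{7}$$

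*Consequently, for every s > 0,*

$$P\Big(|D(\beta,W)-\mu|>2\max\{\sqrt{b\mu s},\,bs\}\Big)\le2e^{-s}. \tag{8}$$

**Proof:** Take R = 1 and a finite n, as above. Put κ = 3δ/ε, so that b = 2κB, and let

$$Y_t=\lambda C_t+\kappa\lambda^2Z_t.$$

By (4) and Lemma 4.2,

$$E[Y_t|\mathcal F_{t+1}]\le Y_{t+1}-3\delta\lambda^2S_t. \tag{9}$$

The variable $Y_t$ is a bounded function of $v_t$. By Lemma 4.1(ii), its Lipschitz constant in coordinate y is at most

$$|\lambda|p_t(y)+2\kappa B\lambda^2p_t(y)\le2|\lambda|p_t(y).$$

Condition on $\mathcal F_{t+1}$ and reveal the light coordinates of $v_t$ one at a time. By independence, the martingale increment of $Y_t$ at coordinate y is a centered function of $v_t(y)$ with the same Lipschitz bound. Its absolute value is at most 2|λ|δ ≤ 1. Its conditional variance is at most

$$4\lambda^2p_t(y)^2\,\mathrm{Var}(v_t(y)|\mathcal F_{t+1}).$$

Since $p_t(y)\le\delta$ at light pairs, these bounds sum to at most $4\delta\lambda^2S_t$.

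We have $e^\xi\le1+\xi+\tfrac34\xi^2$ for |ξ| ≤ 1. Applying this to each increment, and using bounded convergence if there are infinitely many, we get

$$E[e^{Y_t}|\mathcal F_{t+1}]\le\exp\big(E[Y_t|\mathcal F_{t+1}]+3\delta\lambda^2S_t\big)\le e^{Y_{t+1}},$$

where the last step is (9). Iteration yields

$$Ee^{\lambda C_1}=Ee^{Y_1}\le e^{Y_{n+1}}\le\exp\big((\lambda+b\lambda^2)e_{n+1}\big).$$

Now let n → ∞. The truncated costs increase to D(β,W) and μ. Monotone convergence (bounded convergence if λ < 0) gives (7). The same limit in (4) gives the mean.

For (8), apply Markov's inequality to (7) with both signs of λ. Take $|\lambda|=\sqrt{s/(b\mu)}$ if μ ≥ bs, and |λ| = 1/b otherwise. ■

## 5 Deterministic Markov policies

**Theorem 5.1** *(Approximate purification)*

*Assume (1), and that the MDP is (B,ε)-non-forcing. Let u be any policy, let δ > 0, and put*

$$\Delta=\frac{6\delta B}{\varepsilon}\log(4K+4).$$

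*There is a Markov policy g that is deterministic at every (t,x) with $p_t^u(x)\le\delta$, and satisfies*

$$|D^k(\beta,g)-D^k(\beta,u)|\le2\max\Big\{\sqrt{\Delta R_kD^k(\beta,u)},\ \Delta R_k\Big\},\qquad k=0,\dots,K.$$

*In particular, g randomizes in fewer than 1/δ states at each time. It is deterministic if $p_t^u(x)\le\delta$ for all t and x.*

**Proof:** By (R1) we may assume that u is Markov. Apply (8) to each cost with s = log(4K+4). With probability at least 1/2, the sampled policy satisfies all K+1 inequalities. ■

**Remark 5.1** *(Countably many constraints)*

For a sequence of costs $d^0,d^1,\dots$, use $s_k=\log(4(k+1)^2)$ in (8). Since $\sum_k2e^{-s_k}=\pi^2/12<1$, a single policy satisfies all the resulting inequalities. The sampling itself uses only the Markov policy and the list of light pairs. It does not depend on the costs.

**Example 5.1** *(The role of the noise)*

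Take states (t,i) with t ≤ T and i ≤ L, where L ≥ 2, and let β be uniform on the first layer. At (t,i), action j ∈ {1,…,L} leads to (t+1,j) with probability 1−θ, and otherwise to a uniform state of the next layer. The system terminates after layer T. For θ > 0 it is (1, θ/2)-non-forcing.

Let w be uniform, let δ = 1/L, and let d be the indicator of the state (T,1). Then μ = δ and R = 1.

Run two trajectories independently under the same sampled policy. The probability $c_t$ that they coincide at time t satisfies

$$c_{t+1}=\delta+(1-\theta)^2(1-\delta)c_t .$$

Hence $\lim_t c_t\ge\delta/(2\theta+\delta)$. By symmetry, $\mathrm{Var}\,D(\beta,W)=\delta c_T-\delta^2$.

For δ ≤ θ ≤ 1/4 and large T, this variance has order δμ/θ. So the factor 1/ε in Theorem 4.1 cannot be improved. For θ = 0 we have $c_T\to1$: the sampled policy collects almost all the mass in one state.

## 6 Stationary policies

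We now make no assumption on the noise. For a stationary policy w, the *number of randomizations* in a set S of states is

$$\sum_{x\in S}\big(|\{a:w(a|x)>0\}|-1\big).$$

Having at most one randomization in S means that w is deterministic on S, except possibly at one state where it uses two actions.

Assume that the MDP is transient. Fix a stationary policy w and disjoint sets $S_1,S_2,\dots$ of states, called *cells*, with $f(w;S_i)\le\delta$. We first modify w on a finite subset F of their union.

For x ∈ F and a ∈ A(x), take action a and then follow w until the next visit to F, if there is one. Let $Q_{xay}$ be the probability that this visit is at y. Let $\hat d^k(x,a)$ be the expected cost incurred before it. Let $\hat\beta$ be the sub-probability law of the first visit to F, and $h_k$ the expected cost before that visit.

Let $\mathcal Z$ be the set of vectors z ≥ 0, indexed by the state-action pairs over F, such that

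$$z(y):=\sum_az(y,a)=\hat\beta(y)+\sum_{x,a}z(x,a)Q_{xay},\qquad y\in F. \tag{10}$$

To $z\in\mathcal Z$ we associate a stationary policy $w_z$. It agrees with w outside F. On F it is proportional to z(x,·), and it uses a fixed action where z(x) = 0.

By transience, I − Q(w′) is invertible for every stationary w′ that agrees with w outside F. Hence z is the restriction to F of $f(w_z)$, and

$$D^k(z):=D^k(\beta,w_z)=h_k+\sum_{x,a}z(x,a)\hat d^k(x,a).$$

Moreover, $\mathcal Z$ is a continuous image of the compact set of such policies, so it is compact.

For $z\in\mathcal Z$, let $r_i$ be the number of randomizations of $w_z$ in $S_i\cap F$. We use the following terms.

- A cell is *open* if $r_i\ge2$. Let m(z) be the sum of $r_i$ over the open cells.
- A state of F is *active* if it lies in an open cell and $w_z$ randomizes there.
- A pair (x,a) is *active* if x is active and z(x,a) > 0.
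- The vector z is *admissible* if $\sum_{x\in S_i\cap F}z(x)\le\delta$ for every open cell.

There are at most m(z)/2 open cells, and an open cell $S_i$ contains at most $2r_i$ active pairs.

Let $\mathcal D(z)$ be the linear space of vectors ζ with the following properties:

(a) ζ vanishes wherever z does.

(b) At every state that is not active, ζ(x,·) is a multiple of z(x,·).

(c) ζ satisfies (10) with $\hat\beta$ replaced by 0.

(d) The entries of ζ sum to zero over each open cell.

If z is admissible and $\zeta\in\mathcal D(z)$, then for small |s| the vector z + sζ is admissible and has the same support as z.

**Lemma 6.1** *(Available directions)*

*Let z be admissible.*

*(i) $\dim\mathcal D(z)\ge m(z)/2$.*

*(ii) The formula*

$$\|\zeta\|^2=\sum_{(x,a)\ \mathrm{active}}\frac{\zeta(x,a)^2}{\delta\,z(x,a)}$$

*defines a Euclidean norm on $\mathcal D(z)$.*

*(iii) For every orthonormal basis $(\zeta_j)$ of $\mathcal D(z)$ and every k,*

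$$\sum_j\Big(\sum_{x,a}\zeta_j(x,a)\hat d^k(x,a)\Big)^2\le2\delta R_kD^k(z).$$

**Proof:** (i) Let ℓ be the number of states with z(x) > 0. Conditions (a) and (b) leave m(z) + ℓ free parameters. If z(y) = 0, then no pair in the support of z leads to y, so (c) holds at y automatically. Thus (c) imposes at most ℓ equations, and (d) imposes at most m(z)/2.

(ii) Suppose that ζ vanishes on the active pairs. Then $\zeta(x,a)=\gamma(x)w_z(a|x)$ on all of F, for some vector γ. By (c), $\gamma=\gamma Q(w_z)$, so γ = 0.

(iii) Drop the index k. Put

$$v(x)=D(x,w_z),\qquad q(x,a)=\hat d(x,a)+\sum_yQ_{xay}v(y).$$

Then $v(x)=\sum_aw_z(a|x)q(x,a)$. Also 0 ≤ q ≤ R, because q(x,a) is the total cost of a policy started at x. By (c),

$$\sum_{x,a}\zeta(x,a)\hat d(x,a)=\sum_{x,a}\zeta(x,a)\big(q(x,a)-v(x)\big).$$

By (a) and (b), only active pairs contribute on the right. Bessel's inequality therefore bounds the sum in (iii) by

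$$\delta\sum_{x,a}z(x,a)\big(q(x,a)-v(x)\big)^2.$$

As in Lemma 4.1, $q^2\le Q(v^2)+2R\hat d$. Using (10), we obtain

$$\begin{aligned}\sum_{x,a}z(x,a)\big(q(x,a)-v(x)\big)^2&=\sum_{x,a}z(x,a)q(x,a)^2-\sum_xz(x)v(x)^2\\&\le2R\sum_{x,a}z(x,a)\hat d(x,a)-\sum_y\hat\beta(y)v(y)^2\\&\le2RD(z).\end{aligned}$$

This proves (iii). ■

**Lemma 6.2** *(Reduction without loss)*

*There is an admissible $z^0$ with $m(z^0)\le2(K+1)$ and $D^k(z^0)=D^k(\beta,w)$ for all k.*

**Proof:** Start from the restriction of f(w) to F, which is admissible. If m(z) > 2(K+1), then Lemma 6.1(i) provides a nonzero $\zeta\in\mathcal D(z)$ along which all K+1 costs are constant. Move in this direction until a positive coordinate vanishes. This must happen because $\mathcal Z$ is bounded.

Every cell that is open afterwards was open before, and has kept its mass by (d). So the new vector is admissible. The support shrinks at each step, and the procedure terminates. ■

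**Lemma 6.3** *(Closing all cells)*

*There is a $z\in\mathcal Z$ with no open cell such that, for all k,*

$$\sqrt{D^k(z)}\le\sqrt{D^k(\beta,w)}+8\sqrt{\delta R_k}\,\log(2K+3). \tag{11}$$

**Proof:** For admissible z, define

$$g_k(z)=\frac{\sqrt{D^k(z)}-\sqrt{D^k(\beta,w)}}{\sqrt{\delta R_k}},\qquad M(z)=\sum_{(x,a)\ \mathrm{active}}\sqrt{z(x,a)/\delta},$$

and

$$\Psi(z)=\log\sum_{k=0}^Ke^{g_k(z)}+7\log\big(1+M(z)\big).$$

By Cauchy–Schwarz, an open cell contributes at most $\sqrt{2r_i}\le r_i$ to M. Hence

$$M(z)\le m(z). \tag{12}$$

A cell that is open at z is open at all nearby points, and a pair that is active at z is active at all nearby points. It follows that the admissible set is closed and that Ψ is lower semicontinuous on it. Let z be a minimizer. By Lemma 6.2 and (12),

$$\max_kg_k(z)\le\Psi(z)\le\Psi(z^0)\le\log(K+1)+7\log(2K+3).$$

This gives (11). It remains to show that z has no open cell.

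Suppose otherwise, so that m = m(z) ≥ 2. Take an orthonormal basis $(\zeta_j)$ of $\mathcal D(z)$, and let $\partial_j$ denote differentiation along $z+s\zeta_j$ at s = 0. For small |s|, the active pairs do not change.

If $D^k(z)=0$, then $D^k$ is constant along these lines, by Lemma 6.1(iii). Otherwise $g_k$ is smooth and concave along them, and

$$\sum_j(\partial_jg_k)^2=\frac{\sum_j(\partial_jD^k)^2}{4\delta R_kD^k(z)}\le\frac12.$$

Let $\pi_k$ be the probabilities proportional to $e^{g_k(z)}$. Then

$$\sum_j\partial_j^2\log\sum_ke^{g_k}\le\sum_k\pi_k\sum_j\big(\partial_j^2g_k+(\partial_jg_k)^2\big)\le\frac12. \tag{13}$$

Active pairs satisfy z(x,a) ≤ δ. Therefore

$$\partial_j^2M=-\frac14\sum_{(x,a)\ \mathrm{active}}\frac{\zeta_j(x,a)^2}{\delta z(x,a)}\sqrt{\frac{\delta}{z(x,a)}}\le-\frac14.$$

There are at least m/2 basis vectors. With (12), this yields

$$\sum_j\partial_j^2\log(1+M)\le\sum_j\frac{\partial_j^2M}{1+M}\le-\frac{m}{8(1+m)}\le-\frac1{12}. \tag{14}$$

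By (13) and (14), $\sum_j\partial_j^2\Psi\le\frac12-\frac7{12}<0$. Since $z+s\zeta_j$ is admissible for small s of both signs, this contradicts the minimality of z. ■

**Theorem 6.1** *(One randomization per cell)*

*Assume (1), and that the MDP is transient. Let u be any policy, let δ > 0, and let $S_1,S_2,\dots$ be disjoint sets of states with $f(u;S_i)\le\delta$. There is a stationary policy g with at most one randomization in each $S_i$ such that*

$$\sqrt{D^k(\beta,g)}\le\sqrt{D^k(\beta,u)}+8\sqrt{\delta R_k}\,\log(2K+3),\qquad k=0,\dots,K.$$

**Proof:** By (R2), there is a stationary w with f(w) ≤ f(u). Its costs and cell masses are no larger than those of u.

Let finite sets $F_n$ increase to the union of the cells, and let $g^n$ be the policy given by Lemma 6.3 for $F_n$. The action sets are finite, so a subsequence converges at every state to a stationary policy g.

If g had two randomizations in a cell, then so would $g^n$, within $F_n$, for all large n in the subsequence. This is impossible.

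Each total cost is a sum over finite paths of nonnegative terms that depend continuously on the policy. By Fatou's lemma, (11) passes to the limit. ■

Taking the cells to be singletons, we see that *two actions per state suffice* wherever the occupation measure is at most δ. Larger cells make the randomized states correspondingly sparse.

## 7 Rounding the linear program

The primal LP of [1] minimizes $\langle d^0,\rho\rangle$ over ρ ≥ 0 satisfying (2) and $\langle d^k,\rho\rangle\le V_k$ for k = 1,…,K. The conditions $\rho(S_i)\le\delta$ are linear and can be added to it.

**Theorem 7.1** *(Multiplicative guarantee)*

*Assume (1), and that the MDP is transient. Let ρ be feasible for the LP, with objective value at most $V_0$. Suppose that $\rho(S_i)\le\delta$ for disjoint sets $S_i$. Let 0 < η ≤ 1, and assume that*

$$V_k\ge576\,\eta^{-2}\,\delta R_k\log^2(2K+3),\qquad k=0,\dots,K.$$

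*Then some stationary policy g with at most one randomization in each $S_i$ satisfies $D^k(\beta,g)\le(1+\eta)V_k$ for k = 0,…,K.*

**Proof:** Apply Theorem 6.1 to w(ρ), using (R2). This gives $\sqrt{D^k(\beta,g)}\le(1+\eta/3)\sqrt{V_k}$, and $(1+\eta/3)^2\le1+\eta$. ■

We finish by showing that the rate √δ in Theorems 5.1 and 6.1 is needed, whatever rounding method is used.

**Example 7.1** *(A lower bound)*

This is the standard Hadamard construction from discrepancy theory. Take r blocks of s states each, where s ≥ 2 is a power of 2. Put L = rs, and let β be uniform. The actions are ±1, and the system terminates after one step. Let the cells be disjoint pairs of states within the blocks, and put δ = 2/L.

For each choice of a signed row of an s×s Hadamard matrix in every block, let $\sigma\in\{\pm1\}^L$ be the resulting vector. Introduce the cost $d^\sigma(x,a)=1\{a=\sigma_x\}$. There are $K=(2s)^r$ such costs. Each has R = 1, and has value 1/2 under the uniform policy.

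Consider a policy with at most one randomization per cell, for instance a deterministic one. Let $\alpha_x$ be its mean action at x. In each block, $\sum_x\alpha_x^2\ge s/2$. By Parseval's identity, some signed row has inner product at least $\sqrt{s/2}$ with α on that block. The corresponding σ has cost at least

$$\frac12+\frac{r\sqrt{s/2}}{2L}=\frac12+\frac{\sqrt{\delta r}}4\ \ge\ \frac12+\frac14\sqrt{\frac{\delta\log K}{\log(4/\delta)}}.$$

**Remark 7.1** *(What remains open)*

We do not know whether the last randomization in each cell can be removed at a comparable cost. Example 5.1 shows that, without noise, independent sampling cannot do this. The choices at different states would have to be coordinated, as they are for deterministic networks in [6].
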